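# A Square-Root Law for m-Sharpness in Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) generalizes better when its perturbation is computed on smaller micro-batches, an effect known as m-sharpness. Existing theory relates the micro-batch size $m$ to an implicit regularizer, but does not say how many samples a given $m$ costs. We answer this question for sparse regression with diagonal linear networks. We study normalized, stochastic, one-step m-SAM in the limit of small learning rate and radius. Its long-run test error has a phase transition at $n=m^{2\pm o(1)}$ samples. For $m\le n^{1/2-\varepsilon}$, it learns the target from large and small initializations alike. For $n^{1/2+\varepsilon}\le m\le n^{1-\varepsilon}$, with $n^{o(1)}$ micro-batches per step, it fits the training set but predicts essentially no better than zero. This happens even if it first passes through an accurate predictor, and no choice of small radius prevents it. We also give a parallel variant that keeps the small-$m$ guarantee at any batch size.

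## 1 Introduction

An overparameterized model is trained by minimizing
$$f(w)=\frac1n\sum_{i=1}^n f_i(w),$$
where $f_i$ is the loss on sample $i$. Many parameters attain zero loss, so the test error depends on which one the optimizer selects. For an index set $I$, let $f_I$ be the average loss over $I$.

**m-SAM and m-sharpness.** SAM (Foret et al., 2021) evaluates the gradient after a normalized ascent step. With $D$ micro-batches $I_1,\dots,I_D$ of size $m$, for example one per device, the update is
$$w_{k+1}=w_k-\frac{\eta}{D}\sum_{l=1}^D\nabla f_{I_l}\Big(w_k+\rho\frac{\nabla f_{I_l}(w_k)}{\|\nabla f_{I_l}(w_k)\|}\Big).\tag{1}$$
This is *m-SAM*, and $D=1$ is mini-batch SAM. In experiments, its test error improves as $m$ decreases.

Luo et al. (2025) approach this effect through a stochastic differential equation (SDE) whose drift penalizes gradient noise. For the unnormalized update, the penalty is $\rho/(2m)$ times the trace of the noise covariance. Two questions remain. Does a larger $m$ provably require more data? And can the radius compensate for $m$, as the ratio $\rho/m$ suggests? The penalty vanishes at every interpolating solution, so these questions call for a longer time scale than that of the SDE.

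We answer them for diagonal linear networks, the model in which Andriushchenko and Flammarion (2022) analyzed m-sharpness. The answer comes from comparing two curvatures. A predictor that memorizes $n$ labels with many weak features has nearly orthogonal per-sample gradients. In suitable units, it shows a micro-batch a curvature of about $\sqrt n$. The true predictor uses features shared by all samples, and shows a curvature of about $m$. Thus memorization becomes the flatter option once $m$ exceeds $\sqrt n$. The difficulty is to prove this for (1), which does not solve an inner maximization and whose ascent direction depends on its past.

We make three contributions:

- We prove that m-SAM reaches and keeps test error $O(m^2\log d/n)$ in dimension $d$, for any number of micro-batches (Theorem 3.5).
- We prove a lower bound with the same exponent. For $Dn^{1/2+o(1)}\le m\le n^{1-o(1)}$, the long-run test error is asymptotically at least that of the zero predictor (Theorem 3.7).
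- We show that one perturbed micro-batch per step suffices for the upper bound. In this model, that gives the parallel algorithm sought by Luo et al. (Section 4).

## 2 Related Work

**Sharpness-aware minimization.** Wen et al. (2023) show that, over about $1/(\eta\rho^2)$ steps, full-batch SAM decreases the top Hessian eigenvalue and batch-size-one SAM decreases the trace. See also Bartlett et al. (2023). We use the same time scale. Their proofs rest on an alignment property which, as Wen et al. note, need not hold for mini-batches. Chen et al. (2023) separate SAM from SGD in a convolutional model, and Schliserman et al. (2025) give convex problems on which SAM generalizes poorly.

**m-sharpness.** The effect was reported by Foret et al. (2021). The closest theory is that of Andriushchenko and Flammarion (2022). For unnormalized flows on diagonal networks, they show that $m=1$ typically shrinks the effective initialization more than $m=n$. Behdin et al. (2023) and Deng and Pang (2026) study batch size through linear stability. Luo et al. (2025) extend the SDEs of Compagnoni et al. (2023) to micro-batches. None of these works determines the sample complexity of (1) as a function of $m$.

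**Diagonal linear networks.** Woodworth et al. (2020) characterize the limit of gradient flow. Our slow variable follows the time-varying mirror maps of Pesme et al. (2021) and of Andriushchenko and Flammarion. Li et al. (2022) prove that label noise gives sparse recovery through trace regularization. Their result is the analogue of our case $m=1$ and has a better dependence on sparsity. Clara et al. (2025) treat Gaussian weight perturbations, and Moon et al. (2026) treat SAM with the logistic loss.

## 3 Theory

### 3.1 Notation and assumption

We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive absolute constants.

**Assumption 3.1.** The matrix $X\in\{\pm1\}^{n\times d}$, with $d\ge n^2$, has independent uniform entries, rows $x_i$ and columns $X_j$. The labels are $y=X\beta^*$, where $\|\beta^*\|=1$. The parameter is $w=(w_+,w_-)\in\mathbb R^{2d}$, and
$$\beta=w_+^2-w_-^2,\qquad f_i(w)=\tfrac14(x_i\cdot\beta-y_i)^2,\qquad w_0=\alpha\mathbf 1,\quad\alpha>0,$$
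with squares taken entrywise. Micro-batches of size $m\le n/2$ are drawn afresh at each step. They are either independent uniform subsets, or a uniform split of a uniform mini-batch of size $Dm\le n/2$.

The test error is $\mathcal R(\beta)=\|\beta-\beta^*\|^2$, so the zero predictor has error $1$. Let $a_j=|\beta_j^*|$ and $A=\|\beta^*\|_1$, and let $a_{\min}$ be the smallest nonzero $a_j$. Put
$$q=w^2,\quad p=q_++q_-,\quad\tau=\|p\|_1,\quad\tau_0=2d\alpha^2,\quad r=X\beta-y,\quad K=X\operatorname{diag}(p)X^\top.$$
At an interpolating point, $\operatorname{tr}\nabla^2f=2\tau$. If a micro-batch has $r_I=0$, we compute its ascent direction with $\mathbf 1$ in place of $r_I$.

All results hold for every $X$ in an event of probability at least $1-C(n/\sqrt d+e^{-cn})$, given in Lemma D.1. From now on, probabilities refer to the algorithm.

### 3.2 Overview of the slow-time approximation

Limits in $\eta,\rho$ are taken with the data and $m,D,\alpha$ fixed, and with
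$$\eta\to0,\qquad\rho\to0,\qquad\rho^2\log(1/\eta)\to0.\tag{2}$$
Slow time $t$ corresponds to step $k(t)=\lfloor tm/(4\eta\rho^2)\rfloor$.

The residual becomes tiny, but its direction still determines the perturbation. A *state* is a point $(r,(e_I)_I)$ in the closure of
$$\{(r,(r_I/\|r_I\|)_I):\ r\text{ has no zero entry}\},$$
where $I$ ranges over $m$-subsets. Our convention at $r_I=0$ gives a state, namely the limit for $r+\delta\mathbf 1$ as $\delta\downarrow0$. Let $K_I$ be the principal submatrix of $K$, and let $X_I$ consist of the rows in $I$. For $p>0$ and a state, define
$$\xi_I=\frac{e_I}{\sqrt{e_I^\top K_Ie_I}},\quad b_I=K_I\xi_I,\quad h_I=\|b_I\|^2,\quad\omega=\mathbb E_I\big[(X_I^\top\xi_I)\odot(X_I^\top b_I)\big].$$
At an interpolating point, $2h_I/m$ is the curvature of $f_I$ along the perturbation. Let $\Omega(p)$ be the convex hull of the vectors $\omega$ over all states. It is compact and continuous in $p$.

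Interpolating points are parametrized by $\nu\in\mathbb R^d$ through
$$F(\nu)=\min_{\lambda\in\mathbb R^n}\Big\{\sum_j2\alpha^2e^{-\nu_j}\cosh(X_j\cdot\lambda)-y\cdot\lambda\Big\},\qquad q_{\pm,j}(\nu)=\alpha^2e^{\pm X_j\cdot\lambda-\nu_j},\tag{3}$$
where $\lambda$ is the minimizer.

**Definition 3.2 (Stationary law).** Fix $p>0$. A law on states with $\mathbb E\|r\|<\infty$ is *stationary* if, for fresh micro-batches, the vector
$$r'=r-\frac1D\sum_{l=1}^DK_{\cdot,I_l}b_{I_l}\tag{4}$$
has the same distribution as $r$. Here $K_{\cdot,I}$ consists of the columns in $I$.

**Theorem 3.3 (Slow dynamics, informal statement of Theorem A.2).** *In the limit (2), m-SAM follows $q(\nu(t))$ for a solution of*
$$\dot\nu\in\Omega(p(\nu)),\qquad\nu(0)=0.\tag{5}$$
*At a random time, its rescaled residual follows a stationary law.*

The radius does not appear in (4) or (5). It only sets the clock.

### 3.3 Small micro-batches generalize

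The first ingredient is that the curvature met by m-SAM controls the trace, whatever the residual is.

**Proposition 3.4.** *For every $p>0$ and every state,*
$$\mathbb E_Ih_I\ge\max\{1/4,\ 1-8m^2/n\}\,\tau.$$

A constant close to $1$ matters here. It forces the arithmetic mean of $p$ to decay nearly as fast as its geometric mean. This keeps $K$ well conditioned while a large initialization shrinks.

**Theorem 3.5 (Upper bound).** *Let $\Lambda=\log d+|\log\alpha|$, and suppose that*
$$n\ge C(Am\Lambda/a_{\min})^2\log d.$$
*For every $D$ and every fixed $t\ge C\Lambda$,*
$$\lim_{\eta,\rho}\ \mathbb P\Big(\mathcal R(\beta_{k(t)})\le\frac{CA^2m^2\log d}{n}\Big)=1.$$

Both statements are proved in Appendix B.

### 3.4 Large micro-batches memorize

The converse requires m-SAM to detect every strong feature. A given residual may hide such a feature, but a stationary residual cannot. Sampling noise excites the feature, and the normalized update amplifies the excitation. Let $\Gamma$ satisfy
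$$\Gamma\ge\max\big\{e^{C\sqrt{\log n}},\ \log d\big\},\qquad D\,\Gamma^{14}\sqrt n\le m\le n/\Gamma^6.\tag{6}$$

**Proposition 3.6.** *Under (6), for every $p>0$, every stationary law satisfies*
$$\mathbb Eh_I\ge\tfrac14\Gamma\sqrt n\,\|p\|_\infty.$$

No spectral gap, injected noise or uniqueness of the stationary law is needed. On the other hand, $F$ decreases at the rate $\mathbb E_Ih_I$, and the availability of memorizing solutions limits its long-run rate of decrease to $O(A\sqrt n)$. Together, these facts rule out every large coefficient.

**Theorem 3.7 (Lower bound).** *Assume (6). For every $\alpha>0$ and all sufficiently large $T$, a step $k$ uniform on $\{0,\dots,k(T)-1\}$ satisfies*
$$\limsup_{\eta,\rho}\mathbb E\min\{1,\|\beta_k\|_\infty\}\le\frac{CA}{\Gamma},\qquad\liminf_{\eta,\rho}\mathbb E\min\{1,\mathcal R(\beta_k)\}\ge1-\frac{CA^2}{\Gamma}.$$
*Meanwhile, $f(w_k)\to0$ in probability.*

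Both statements are proved in Appendix C.

### 3.5 Consequences for generalization

Taking $\Gamma$ to be a small power of $n$ gives the phase transition.

**Corollary 3.8 (Square-root law).** *Fix a finitely supported target. Let $d=\lceil n^\kappa\rceil$ with $\kappa>2$, let $|\log\alpha|=O(\log n)$, and let $m=\lceil n^\vartheta\rceil$. With probability tending to one over the data, the following hold in the sense of Theorems 3.5 and 3.7.*

1. *If $0\le\vartheta<1/2$, the long-run test error is $O(n^{2\vartheta-1}\log n)$.*
2. *If $1/2<\vartheta<1$ and $D\le n^{\vartheta'}$ for some $\vartheta'<\vartheta-1/2$, the long-run average test error is at least $1-n^{-\Omega(1)}$.*

**The effect is due to $m$.** With a total batch size of about $n^{0.6}$, micro-batches of size $n^{0.4}$ generalize. Those of size $n^{0.58}$ do not, and neither does mini-batch SAM. The two runs may use unrelated radii and learning rates satisfying (2). In particular, matching $\rho/m$ does not close the gap.

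**SAM can repair or destroy a solution.** The starting point $\nu=0$ of (5) is the limit of gradient flow (Woodworth et al., 2020). Its error is $1-o(1)$ or more when $\alpha=1$, and $o(1)$ when $\alpha=d^{-1/2}$ (Remark B.1). Small micro-batches repair the first solution. Large micro-batches pass through the second and then forget the target.

## 4 Practical Method

Small micro-batches are costly because each needs its own perturbed parameter. Luo et al. (2025) ask for a parallel algorithm with the same benefit. Our upper bound does not require averaging the perturbations within a step, so one can use
$$w_{k+1}=w_k-\eta\Big[\frac1D\sum_{l=1}^D\nabla f_{I_l}(w_k)+\nabla f_{I_1}\Big(w_k+\rho\frac{\nabla f_{I_1}(w_k)}{\|\nabla f_{I_1}(w_k)\|}\Big)-\nabla f_{I_1}(w_k)\Big].\tag{7}$$
This update has the same conditional mean as (1). It takes two rounds, at two parameter vectors, and uses $(D+1)m$ per-sample gradients. Computing the ascent step on part of a batch is a known device (Brock et al., 2021). In (7), the perturbed gradient is also restricted to that part, and its correction receives full weight.

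**Proposition 4.1.** *Theorem 3.5 holds for (7).*

The proof is the same, since Theorem A.2(a) covers both updates. With $m=1$, update (7) therefore learns a fixed sparse target from $O(\Lambda^2\log d)$ samples at any batch size. Its correction has higher variance than that of (1), and we have not tested it on deep networks.

## 5 Conclusion

In sparse regression, m-sharpness is a phase transition in test error at $m=n^{1/2\pm o(1)}$. Above the threshold, shared features look sharper than memorized ones, and m-SAM removes them.

The results concern small $\eta$ and $\rho$, noiseless labels and $d\gg n^2$. The lower bound is a long-run statement and does not exclude early stopping. It matches the upper bound when $D=n^{o(1)}$, and it does not cover $m=n^{1-o(1)}$. We do not prove monotonicity of the error between consecutive values of $m$.

## A General theory for the slow-time approximation

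We use properties (D1)–(D4) of the design, the weights $u$, and the constant $\epsilon=10^{-4}$ from Lemma D.1.

By (D1), $X$ has full row rank. The objective in (3) is therefore coercive with positive definite Hessian, and its minimizer is smooth in $(\nu,y)$. We write $q(\nu,y')$ when the label vector is $y'$. The optimality condition is $X\beta=y$, and
$$F=\tau-y\cdot\lambda,\qquad\nabla F=-p.$$

**Lemma A.1.** *Let $\nu$ solve (5). Put $\bar h=p\cdot\dot\nu$ and $L=11A\sqrt n$. Then*
$$\dot F=-\bar h\le0,\quad F(0)\le\tau_0,\quad u\cdot\nu=t,\quad0\le y\cdot\lambda\le L\big(t+\log(4\tau/\tau_0)\big).\tag{8}$$
*On bounded time intervals, all solutions are uniformly bounded.*

*Proof.* In every state, $p\cdot\omega=\mathbb E_Ih_I$. By (D1), also $u\cdot\omega=\mathbb E_I[\xi_I\cdot b_I]=1$. This gives the first and third claims. Taking $\lambda=0$ in (3) gives the second.

Next, $y\cdot\lambda=\sum_j\beta_j(X_j\cdot\lambda)\ge0$, because $\beta_j=2\alpha^2e^{-\nu_j}\sinh(X_j\cdot\lambda)$. Jensen's inequality, $2\cosh x\ge e^{|x|}$ and (D1) give
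$$\log(2\tau/d)\ge\sum_ju_j\log p_j\ge\log\alpha^2-t+\|\lambda\|/11.$$
Since $\|y\|\le A\sqrt n$, the last bound in (8) follows.

Together with $F\le\tau_0$, this bounds $\tau$. Then $2\alpha^2e^{-\nu_j}\le\tau$ bounds each $\nu_j$ below, and $u\cdot\nu=t$ bounds it above. ∎

**Theorem A.2 (Slow dynamics).** *Fix $T>0$. Every sequence satisfying (2) has a subsequence, and an associated random solution $\nu$ of (5) on $[0,T]$, with the following properties.*

*(a) For either update (1) or (7), $q_{k(t)}\to q(\nu(t))$ in law for each $t\in(0,T]$.*

*(b) Suppose that, for some $H_*>0$, every stationary law at every $p>0$ satisfies $\mathbb Eh_I\ge H_*\|p\|_\infty$. For update (1) and $k$ uniform on $\{0,\dots,k(T)-1\}$,*
$$\limsup\mathbb E\min\{1,\|p_k\|_\infty\}\le\frac{\mathbb E[F(0)-F(\nu(T))]}{H_*T}.$$

*Proof.* Let $R$ bound the solutions up to time $T$. Choose a compact neighborhood $\mathcal K\subset(0,\infty)^{2d}$ of
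$$\mathcal K_0=\{q(\nu,y'):\ \|\nu\|\le R,\ \|y'-y\|\le\|y\|\}.$$
The initial point $q_0=q(0,0)$ lies in $\mathcal K_0$. Let $N=k(T)$, and let $\sigma$ be the smaller of $N$ and the first exit time from $\mathcal K$. In this proof, constants may depend on everything except $\eta,\rho$. Estimates are made for $k<\sigma$, where $K$ is uniformly positive definite.

*Step 1: one update.* Put $Z=[X,-X]$. The perturbed parameter for $I$ is $w\odot(1+\rho Z_I^\top\xi_I)$. Its residual on $I$ is $\tilde r_I=r_I+2\rho b_I+O(\rho^2)$. Thus (1) gives
$$q_{k+1}=q_k\odot(1-\eta\gamma_k)^2,\qquad\gamma_k=\frac1{mD}\sum_l(1+\rho Z_{I_l}^\top\xi_{I_l})\odot Z_{I_l}^\top\tilde r_{I_l}.$$
In particular, for some $z_k\in\mathbb R^n$,
$$\|\gamma_k\|=O(\|r_k\|+\rho),\qquad\gamma_k=Z^\top z_k+\frac{2\rho^2}{m}(\hat\omega_k,\hat\omega_k)+O(\rho\|r_k\|+\rho^3).\tag{9}$$
Here $\hat\omega_k$ is bounded, and its conditional mean is the vector $\omega_k$ of the current state. Moreover,
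$$r_{k+1}-r_k=-\frac{2\eta}{mD}\sum_lK_{\cdot,I_l}(r_{I_l}+2\rho b_{I_l})+O\big(\eta(\eta+\rho)\|r_k\|+\eta\rho^2\big).\tag{10}$$
Update (7) also satisfies (9), and satisfies (10) in conditional mean. Steps 2–4 use nothing more.

*Step 2: the residual is small.* Let $V=r^\top K^{-1}r$ and $U=\|r\|^2$, and write $\mathbb E_k\delta$ for a conditional mean increment. Both $q$ and $r$ move by $O(\eta(\|r\|+\rho))$. Also, $r_I\cdot b_I=(r_I^\top K_Ir_I)^{1/2}$ has mean at least $c\|r\|$. For small $\eta,\rho$, (10) therefore yields
$$\begin{aligned}
\mathbb E_k\delta V&\le-c\eta(\|r\|^2+\rho\|r\|)+C\eta\|r\|^3+C\eta^2\rho^2,\\
\mathbb E_k\delta U&\le-c\eta\|r\|^2+C\eta\rho\|r\|+C\eta^2\rho^2,\\
\mathbb E_k\delta(U^2)&\le-c\eta\|r\|^4+C\eta(\eta+\rho)\|r\|^2+C\eta^2\rho^2.
\end{aligned}$$
The last line uses $|\delta U|\le C(\eta\|r\|+\eta^2\rho^2)$. Take $W=V+C'U^2$, with $C'$ large enough to absorb the cubic term by Young's inequality. Then $W$ is comparable to $\|r\|^2$, and
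$$\mathbb E_k\delta W\le-c\eta(W+\rho\|r\|)+C\eta^2\rho^2.\tag{11}$$
It follows that
$$\mathbb E[\|r_k\|^2;\,k<\sigma]\le Ce^{-c\eta k}+C\eta\rho^2.\tag{12}$$
Since $N=O(1/(\eta\rho^2))$, this implies
$$\mathbb E\sum_{k<\sigma}\big(\eta\rho\|r_k\|+\eta^2\|r_k\|^2+\eta^2\rho^2+\eta\rho^3\big)\to0.\tag{13}$$
By (13), the accumulated positive drift of $U$ and the variance of its martingale part both vanish. Doob's inequality gives $\max_{k\le\sigma}\|r_k\|\le\|y\|+o_{\mathbb P}(1)$.

*Step 3: logarithmic coordinates.* Set $\nu_k=(4\eta\rho^2/m)\sum_{i<k}\omega_i$. Replacing $\omega_i$ by $\hat\omega_i$ adds a martingale of variance $O(\eta\rho^2)$. Expand $\log(1-\eta\gamma_k)$ and use (9) and (13). For suitable $\lambda_k$,
$$\log q_{\pm,k}=\log\alpha^2\pm X^\top\lambda_k-\nu_k+o_{\mathbb P}(1),$$
uniformly in $k\le\sigma$. Uniqueness and continuity of the minimizer in (3) then give
$$q_k=q(\nu_k,y+r_k)+o_{\mathbb P}(1).\tag{14}$$

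*Step 4: the limit.* Interpolate $\nu_{k\wedge\sigma}$ linearly in slow time. These paths are uniformly Lipschitz. They converge in law along a subsequence, jointly with the rescaled stopping time.

By (12) and (14), $p_k-p(\nu_k)$ vanishes on time average. Hence, before stopping, the limit satisfies
$$z\cdot(\nu(t)-\nu(s))\le\int_s^t\max_{\omega\in\Omega(p(\nu(t')))}z\cdot\omega\,dt'$$
for all $z$ and $s<t$. Differentiating for a countable dense set of $z$ gives (5).

Thus $\|\nu_\sigma\|\le R+o_{\mathbb P}(1)$. By Step 2 and (14), $q_\sigma$ is within $o_{\mathbb P}(1)$ of $\mathcal K_0$. The probability of an exit therefore vanishes, and (12) and (14) prove (a).

*Step 5: stationarity.* Let $k_0=\lceil C\eta^{-1}\log(1/(\eta\rho))\rceil$. By (2), $k_0=o(N)$. By (12), the stopped mean of $W_{k_0}$ is $O(\eta\rho^2)$. Summing (11) from $k_0$ gives
$$\frac1N\sum_{k_0\le k<N}\mathbb E[\|r_k\|;\,k<\sigma]=O(\eta\rho).$$
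Choose $k$ uniformly in $[k_0,N)$, and put $\hat r_k=mr_k/(4\eta\rho)$. On $\{k<\sigma\}$, an event of probability tending to one, $\hat r_k$ has bounded mean. Pass to a further subsequence along which $p_k$, the rescaled state and the current micro-batches converge in law.

In the limit, the micro-batches are independent of $p$ and the state, and $\mathbb E\|r\|<\infty$. By (10), $\hat r_{k+1}$ obeys (4) up to $O(\eta\|\hat r_k\|+\rho)$, while $p_{k+1}-p_k\to0$. The laws of $(p_k,\hat r_k)$ and $(p_{k+1},\hat r_{k+1})$ differ by at most $1/(N-k_0)$ in total variation. Hence $(p,r)$ and $(p,r')$ have the same law. Conditionally on almost every $p$, the limiting law is stationary.

Finally, the time average of $p_k\cdot\omega_k$ equals $(F(0)-F(\nu_N))/T+o_{\mathbb P}(1)$, and it is bounded before stopping. Therefore
$$H_*\mathbb E\|p\|_\infty\le\mathbb Eh_I=\mathbb E[F(0)-F(\nu(T))]/T,$$
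which proves (b). ∎

## B Proofs for small micro-batches

Let $J=X\operatorname{diag}(\sqrt p)$, with rows $J_i$, so that $\|J_i\|^2=\tau$. Put
$$g_I=\sum_{i\in I}r_iJ_i,\qquad s_I=\|g_I\|.$$
Since $s_I=r_I\cdot b_I$, we have
$$s_I^2\le h_I\|r_I\|^2.\tag{15}$$

### B.1 Proof of Proposition 3.4

By continuity, assume that $r$ has no zero entry. By (15), it suffices to bound the mean of $Y=\|g_I\|^2/\|r_I\|^2$.

Draw $I$ as a uniform half of a uniform $2m$-subset $P$. Then
$$\mathbb E[\|g_I\|^2\mid P]=\frac\tau2\|r_P\|^2+\frac{m-1}{2(2m-1)}\big(\|g_P\|^2-\tau\|r_P\|^2\big)\ge\frac\tau4\|r_P\|^2.$$
Since $\|r_I\|\le\|r_P\|$, we get $\mathbb EY\ge\tau/4$.

For the second bound, assume $m\ge2$ and $8m^2<n$, as the other cases are immediate. Let $\mathbb E'$ refer to $m$ draws with replacement, with $Y$ defined by sums over the draws. We use a Laplace-transform argument familiar for scalar self-normalized sums (see Giné et al., 1997). From $1/x=\int_0^\infty e^{-\theta x}d\theta$,
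$$\mathbb E'Y=\tau+m(m-1)\int_0^\infty\big\|\mathbb E_i[r_iJ_ie^{-\theta r_i^2}]\big\|^2\big(\mathbb E_ie^{-\theta r_i^2}\big)^{m-2}d\theta\ge\tau.$$

It remains to remove repeated indices. Let $Y_{-l}$ be the ratio with draw $l$ omitted. If that draw carries at most half of the squared residual norm, then $Y_{-l}\le4Y+2\tau$. At most one draw fails this condition, and always $Y_{-l}\le m\tau$. By symmetry, $\mathbb E'Y_{-1}\le4\mathbb E'Y+3\tau$.

Also $Y\le2Y_{-1}+2\tau$, so
$$\mathbb E'[Y;\,i_1=i_2]\le\frac{2\mathbb E'Y_{-1}+2\tau}{n}\le\frac{16}{n}\mathbb E'Y.$$
Summing over pairs gives $\mathbb EY\ge\mathbb E'[Y;\text{ all distinct}]\ge(1-8m^2/n)\tau$. ∎

### B.2 Proof of Theorem 3.5 and Proposition 4.1

By Theorem A.2(a), it suffices to bound the error of every solution of (5). Inequalities that are affine in $\omega$ extend from states to $\Omega(p)$. In particular, $\bar h\ge(1-8m^2/n)\tau\ge\tau/2$.

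For $a_j>0$, let $q_j^*$ be the one of $q_{\pm,j}$ that has the sign of $\beta_j^*$. Sums involving $q_j^*$ run over these indices. By (3),
$$y\cdot\lambda=a\cdot\nu+\sum_ja_j\log(q_j^*/\alpha^2)\le a\cdot\nu+A\log(\tau/\alpha^2).\tag{16}$$
With $K_I^*=X_I\operatorname{diag}(a)X_I^\top$, we also have
$$a\cdot\omega=\mathbb E_I[(K_I^*\xi_I)\cdot b_I],\qquad\|K_I^*\|\le\operatorname{tr}K_I^*=mA.\tag{17}$$
Set $G(t)=\tau_0e^{-t}$ and $\Theta=C_1mA\Lambda$, with $C_1$ a large absolute constant. Let $t_1=\max\{0,\log(\tau_0/\Theta)\}\le2\Lambda$.

*Phase 1: the initialization shrinks.* We claim that
$$F+a\cdot\nu\le2\Theta\quad\text{at time }t_1.\tag{18}$$
This is immediate if $t_1=0$, so assume $\tau_0>\Theta$. By (8), $F\le\tau$, and hence $\dot F\le-(1-8m^2/n)F$. The hypothesis on $n$ gives $F\le(1+\epsilon)G$ on $[0,t_1]$.

At time zero, (16) and $\tau\le\tau_0+y\cdot\lambda$ give $y\cdot\lambda\le A\log(2d)+A(y\cdot\lambda)/\tau_0$. Thus $y\cdot\lambda\le2A\log(2d)\le\epsilon G/2$ initially. Consider the maximal initial subinterval of $[0,t_1]$ on which $y\cdot\lambda\le\epsilon G$. There, $\tau\le(1+2\epsilon)G$.

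Put $\ell_j=\log(dp_j/G)$. Since $p_j\ge2\alpha^2e^{-\nu_j}$ and $u\cdot\nu=t$,
$$\sum_ju_j\ell_j\ge0,\qquad1\le\sum_ju_je^{\ell_j}\le(1+\epsilon)\tau/G\le1+4\epsilon.$$
Consequently $F=\tau-y\cdot\lambda\ge G/2$, and $\sum_ju_j(e^{\ell_j}-1-\ell_j)\le4\epsilon$. The indices with $\ell_j<-1$ therefore have total $u$-weight at most $11\epsilon$. For a unit vector $z$, (D1) and Cauchy–Schwarz give
$$\sum_{\ell_j\ge-1}u_j|X_j\cdot z|\ge\frac1{11}-\sqrt{11\epsilon}\ge\frac1{20}.$$
These indices have $p_j\ge G/(ed)$, so $K\succeq c\tau\,\mathrm{Id}$. Thus $\|\xi_I\|^2\le C/\tau$ in every state. By (17) and $\mathbb E_Ih_I\ge\tau/2$,
$$a\cdot\omega\le CmA\sqrt{\mathbb E_Ih_I/\tau}\le CmA\,(p\cdot\omega)/\tau.$$
Since $0<F\le\tau$, it follows that $a\cdot\dot\nu\le-CmA\dot F/F$. Integration gives $a\cdot\nu\le CmA(t+1)$.

Now (16) yields $y\cdot\lambda\le CmA\Lambda\le\epsilon\Theta/2\le\epsilon G/2$, provided $C_1$ is large. This strictly improves the defining inequality, so the subinterval is all of $[0,t_1]$. The bounds on $F$ and $a\cdot\nu$ prove (18).

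*Phase 2: the signal is retained.* Define
$$\Psi=\tau-A-\sum_ja_j\log(q_j^*/a_j)=F+a\cdot\nu+\sum_ja_j\log(a_j/\alpha^2)-A.$$
By (18), $\Psi(t_1)\le3\Theta$. Since $\log x\le x/2$, we have $\Psi\ge\tau/2-A$. As $X(\beta-\beta^*)=0$, property (D2) gives
$$\|\beta-\beta^*\|\le C(\tau+A)\sqrt{\frac{\log d}{n}}\le C(2\Psi+3A)\sqrt{\frac{\log d}{n}}.\tag{19}$$

While $\Psi\le4\Theta$, the right side is at most $a_{\min}/2$. Hence $q_j^*\ge a_j/2$, which implies $\Psi\le\tau$ and $K_I^*\preceq2K_I$. Thus $\|K_I^*\xi_I\|^2\le2mA$, and (17) gives $a\cdot\dot\nu\le\bar h/2+mA$. Therefore
$$\dot\Psi=-\bar h+a\cdot\dot\nu\le-\Psi/4+mA.$$
So $\Psi$ never reaches $4\Theta$, and $\Psi(t)\le4mA+3\Theta e^{-(t-t_1)/4}$. For $t\ge C\Lambda$ this is at most $5mA$, and (19) finishes the proof. ∎

**Remark B.1 (The point $\nu=0$).** If $\alpha=d^{-1/2}$, then $\Psi(0)\le2+A\log d$, and (19) gives error $O(A^2\log^3d/n)$.

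If $\alpha=1$, then $F(0)\le\tau_0$ gives $\sum_j(X_j\cdot\lambda)^2\le y\cdot\lambda$. By (D1), $|X_j\cdot\lambda|\le2An/d$. For a fixed target, $\|\beta\|_\infty=O(n/d)$, so the error is at least $1-O(n/d)$.

## C Proofs for large micro-batches

### C.1 Proof of Proposition 3.6

Multiplying $p$ by $x$ and $r$ by $x^{3/2}$ preserves stationarity and multiplies $h_I$ by $x$. We may therefore assume $p_1=\|p\|_\infty=1$, after relabeling. Changing the signs of rows together with their residuals, we may also assume $x_{i1}=1$ for all $i$. Properties (D3) and (D4) are unaffected.

Suppose, for a contradiction, that $\mathbb Eh_I<\Gamma\sqrt n/4$. Proposition 3.4 gives $1\le\tau\le\Gamma\sqrt n$. By (6), $\Gamma$ exceeds any required absolute constant. Write
$$Q=\frac m{\sqrt n}\ge D\Gamma^{14},\quad M_I=J_I^\top J_I,\quad v_I=J_I^\top\xi_I,\quad\Delta=\frac1D\sum_lM_{I_l}v_{I_l}.$$
Then $\|v_I\|=1$, $g_I=s_Iv_I$, $h_I=v_I^\top M_Iv_I$ and $r'=r-J\Delta$.

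Decompose $J_i=\mathbf e_1+\chi+\zeta_i$, where $\mathbf e_1$ is the first coordinate vector and $\mathbf e_1+\chi$ is the mean row. Write $\zeta_I=\sum_{i\in I}\zeta_i$. By (D3), distinct columns have empirical correlation at most $\Gamma/\sqrt n$ in absolute value. Hence
$$\|J^\top J/n\|\le1+\Gamma\tau/\sqrt n\le2\Gamma^2,\qquad\|\chi\|\le\Gamma^{3/2}n^{-1/4}.\tag{20}$$

*Step 1: most states have small gradients.* We use the matrix Chernoff bound without replacement (Tropp, 2011, Theorem 2.2). For a sum of sampled positive semidefinite matrices of dimension $n$ and norm at most $\tau$, whose mean has norm at most $\mu$, it bounds the probability of norm at least $x\ge\mu$ by $n(e\mu/x)^{x/\tau}$. On the row space of $J$, it gives
$$\mathbb P(\|M_I\|>12m\Gamma^2)\le n2^{-\Gamma}\le n^{-4}.$$
Since $\|M_Iv_I\|^2\le\|M_I\|h_I\le(m\tau)^2\le n^4$, we obtain
$$\mathbb E\|\Delta\|^2\le\mathbb E\|M_Iv_I\|^2\le13\Gamma^3m\sqrt n.$$

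The vector $\Delta$ lies in the row space of $J$, so
$$r'^\top K^{-1}r'-r^\top K^{-1}r=\|\Delta\|^2-\frac2D\sum_ls_{I_l}.$$
An integrable difference of identically distributed variables has mean zero, by truncation and dominated convergence. Therefore $2\mathbb Es_I=\mathbb E\|\Delta\|^2$.

Put $s_*=\Gamma^6m\sqrt n$. Call a state *good* if
$$\mathbb E_Ih_I<\Gamma^2\sqrt n,\qquad\mathbb E_Is_I<s_*/\Gamma,\qquad\mathbb E_I\|M_Iv_I\|^2<s_*/\Gamma.$$
By Markov's inequality, the state is good with probability at least $1-2/\Gamma$. Given a good state, each of
$$h_I\le\Gamma^3\sqrt n,\qquad s_I\le s_*,\qquad\|\Delta\|^2\le s_*\tag{21}$$
fails with probability at most $1/\Gamma$.

*Step 2: the first coordinate of a step is nearly linear.* Fix a good state whose residual has no zero entry. Expanding $M_Ig_I$ gives
$$s_I(M_Iv_I)_1=mS_I+\Xi_I,\tag{22}$$
where
$$S_I=\sum_{i\in I}\phi_ir_i,\qquad\phi_i=\frac{\tau+(m-1)(1+\chi\cdot J_i)}m,\qquad\Xi_I=\sum_{\substack{i,i'\in I\\ i\ne i'}}(\zeta_i\cdot J_{i'})r_{i'}.$$
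Since $\tau\ge1$,
$$|S_I|\ge\Big|\sum_{i\in I}r_i\Big|-\|\chi\|s_I.\tag{23}$$

We first show that few coefficients $\phi_i$ are small. Outside $E=\{i:\chi\cdot J_i<-1/2\}$, we have $\phi_i\ge1/2$. Let $N_0=\lceil\Gamma\sqrt n\rceil$, and take $E'\subset E$ of size $\varrho=\min\{|E|,N_0\}$. Since $p_j\le1$ and $\sum_jp_j\le N_0$, (D3) and (D4) give
$$\frac\varrho2\le\frac\Gamma{\sqrt n}\sum_jp_j\Big|\sum_{i\in E'}x_{ij}\Big|\le C\Gamma^2\sqrt{\varrho\log d}.$$
Thus $\varrho\le C\Gamma^5<N_0$, where we used $\Gamma^{20}\le\sqrt n$. Hence $|E|\le C\Gamma^5$, and by (6),
$$\mathbb P_I(\phi_i\ge1/2\text{ for all }i\in I)\ge1-C/\Gamma.\tag{24}$$

Next we bound $\Xi_I$ by decoupling. Split $I=I'\sqcup I''$ using independent fair coins. Then
$$\Xi_I=4\mathbb E_{\rm split}[\zeta_{I'}\cdot g_{I''}],\qquad\mathbb E_{\rm split}\|g_{I''}\|^2=\tfrac14(s_I^2+\tau\|r_I\|^2).$$
Let $\varkappa=\zeta_{I'}\cdot g_{I''}/\|g_{I''}\|$, with $0/0=0$. Cauchy–Schwarz and (15) give
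$$\Xi_I^2\le4(\mathbb E_{\rm split}\varkappa^2)(h_I+\tau)\|r_I\|^2.$$
Given $I''$, the set $I'$ is uniform in its complement. The conditional mean of $\zeta_{I'}$ is $-|I'|\zeta_{I''}/(n-|I''|)$. By (20), its conditional variance in any unit direction is at most $4m\Gamma^2$. Since $\mathbb E\|\zeta_{I''}\|^2\le m\tau$,
$$\mathbb E\varkappa^2\le4m\Gamma^2+\frac{4m^3\tau}{n^2}\le\frac{m^2}{\sqrt n}\Big(\frac{4\Gamma^2}Q+\frac{4\Gamma m}n\Big)\le\frac{8m^2}{\Gamma^5\sqrt n}.$$
Markov's inequality and (21) now yield
$$\mathbb P_I\big(\Xi_I^2\le8m^2\|r_I\|^2/\Gamma\big)\ge1-C/\Gamma.\tag{25}$$

*Step 3: sampling excites the strong feature.* Define $\theta_j=\Gamma^{7j-2}n^{-1/4}$. Every residual is called *$0$-excited*. For $j\ge1$, call $r$ *$j$-excited* if
$$\mathbb P_I\Big(\Big|\sum_{i\in I}r_i\Big|>\theta_js_*\Big)\ge\frac13.$$
We claim that every good, $j$-excited state satisfies
$$\mathbb P_I\big(|(M_Iv_I)_1|\ge cm\theta_j\big)\ge c.\tag{26}$$
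There are finitely many batches, so the hypotheses are open conditions on the state and the conclusion is closed. We may thus assume that $r$ has no zero entry.

Take $x=0$ if $j=0$, and $x=\theta_js_*/2$ otherwise. For $j\ge1$, (20) gives $\theta_j\ge2\|\chi\|$. By (21) and (23), $\mathbb P_I(|S_I|\ge x)\ge1/4$. Lemma D.2 then shows that, with probability at least $c$,
$$|S_I|\ge c\max\Big\{\Big(\sum_{i\in I}\phi_i^2r_i^2\Big)^{1/2},\ x\Big\}.$$
Intersect this event with (21), (24) and (25), at a cost of $C/\Gamma$. On the intersection, $|S_I|\ge c\|r_I\|$ and $|\Xi_I|\le m|S_I|/2$. By (22) and (15),
$$|(M_Iv_I)_1|\ge cm\max\{h_I^{-1/2},\ x/s_*\}\ge cm\theta_j.$$
This proves (26).

*Step 4: the update amplifies the excitation.* Fix a good, $j$-excited state, and let $z_l=(M_{I_l}v_{I_l})_1$. By (26), with probability at least $c$, a constant fraction of the $|z_l|$ are at least $cm\theta_j$. In that case $\|z\|\ge cm\theta_j\sqrt D$.

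Under either sampling scheme, $(z_l)$ extends to an exchangeable sequence of length $2D$. Lemma D.2 and (21) therefore give, with probability at least $c$,
$$|\Delta_1|\ge cm\theta_j/\sqrt D,\qquad\|\Delta\|\le\sqrt{s_*}=\Gamma^3m/\sqrt Q.\tag{27}$$

Fix such a $\Delta$ and draw an independent test batch $I$. Then
$$\sum_{i\in I}(r_i-r_i')=m\Delta_1+m\chi\cdot\Delta+\zeta_I\cdot\Delta.$$
By (20) and Chebyshev's inequality, with probability at least $2/3$ the last two terms have total magnitude at most
$$\big(m\Gamma^{3/2}n^{-1/4}+\Gamma\sqrt{6m}\big)\sqrt{s_*}\le\frac{2m^2\theta_0}{\sqrt{D\Gamma}}.$$
This is less than $m|\Delta_1|/2$. On that event,
$$\Big|\sum_{i\in I}(r_i-r_i')\Big|\ge\frac{cm^2\theta_j}{\sqrt D}=\frac{cQ}{\Gamma^6\sqrt D}\,\theta_js_*>2\theta_{j+1}s_*.$$
Hence, whenever (27) holds, at least one of $r$ and $r'$ is $(j+1)$-excited.

*Step 5: contradiction.* Let $\pi_j$ be the stationary probability that $r$ is $j$-excited. Since $r'$ has the same law as $r$, Step 4 gives
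$$2\pi_{j+1}\ge c(\pi_j-2/\Gamma).$$
For $j_*=\lceil\log n/\log\Gamma\rceil$, we have $\theta_{j_*}\ge1$. Since $s_I\ge|\sum_{i\in I}r_i|$, a $j_*$-excited state has $\mathbb E_Is_I\ge s_*/3$ and is not good. Thus $\pi_{j_*}\le2/\Gamma$.

Iterating backward gives $1=\pi_0\le C^{j_*+1}/\Gamma$. This is impossible when the constant in (6) is large enough. ∎

### C.2 Proof of Theorem 3.7

By (8), every solution of (5) satisfies
$$F(\nu(T))\ge\min_{x>0}\big\{x-L(T+\log(4x/\tau_0))\big\}\ge-L\big(T+\log(4L/\tau_0)\big).$$
Hence $F(0)-F(\nu(T))\le2LT$ whenever $T\ge\tau_0/L+|\log(4L/\tau_0)|$.

By Proposition 3.6, Theorem A.2(b) applies with $H_*=\Gamma\sqrt n/4$. Since $|\beta_j|\le p_j$ and the original sequence was arbitrary,
$$\limsup\mathbb E\min\{1,\|\beta_k\|_\infty\}\le88A/\Gamma.$$
The bound on the test error follows from $\mathcal R(\beta)\ge\max\{0,\ 1-2A\|\beta\|_\infty\}$. The training loss vanishes by (12) and Step 4 of the proof of Theorem A.2. ∎

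## D Auxiliary Lemmas

**Lemma D.1 (Design).** *Let $\epsilon=10^{-4}$. With probability at least $1-C(n/\sqrt d+e^{-cn})$, the following hold.*

- **(D1)** *There is a probability vector $u$ with $|du_j-1|\le\epsilon$ and $X\operatorname{diag}(u)X^\top=\mathrm{Id}$, such that $\sum_ju_j|X_j\cdot z|\ge\|z\|/11$ for all $z$.*
- **(D2)** *If $Xv=0$, then $\|v\|\le C\sqrt{\log d/n}\,\|v\|_1$.*
- **(D3)** *If $j\ne j'$, then $|X_j\cdot X_{j'}|\le C\sqrt{n\log d}$.*
- **(D4)** *If $z\in\{0,\pm1\}^n$ has $\varrho$ nonzero entries and $B\subset[d]$ has $|B|\ge\varrho$, then $\sum_{j\in B}|z\cdot X_j|\le C|B|\sqrt{\varrho\log d}$.*

*Proof.* For (D1), let $\Phi(x)$ list the at most $n^2$ multilinear monomials of degrees one and two on $\{\pm1\}^n$. They are centered and orthonormal. For a unit vector $v$, Bonami's inequality gives $\|v\cdot\Phi\|_{L^4}\le3$. Hölder's inequality then gives $\mathbb E|v\cdot\Phi|\ge1/9$.

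By symmetrization and contraction,
$$\mathbb E\sup_{\|v\|=1}\Big|\frac1d\sum_j|v\cdot\Phi(X_j)|-\mathbb E|v\cdot\Phi|\Big|\le\frac{4n}{\sqrt d}.$$
Also, $\mathbb E\|d^{-1}\sum_j\Phi(X_j)\|\le n/\sqrt d$. Outside an event of probability $Cn/\sqrt d$, we therefore have
$$\frac1d\sum_j|v\cdot\Phi(X_j)|\ge\frac{\|v\|}{10}\ \text{ for all }v,\qquad\Big\|\frac1d\sum_j\Phi(X_j)\Big\|\le\frac\epsilon{30}.$$
The first expression is the support function of the convex set $\{d^{-1}\sum_j\theta_j\Phi(X_j):\|\theta\|_\infty\le1\}$. This set thus contains the ball of radius $1/10$. Hence some $\theta$ with $\|\theta\|_\infty\le\epsilon/3$ satisfies $\sum_j(1+\theta_j)\Phi(X_j)=0$. Taking $u$ proportional to $1+\theta$ proves (D1).

With probability at least $1-2e^{-cn}$, the matrix $X/\sqrt n$ has restricted isometry constant at most $1/3$ at order $2s$, for $s=\lfloor cn/\log d\rfloor$. This implies $\|v\|\le C\|v\|_1/\sqrt s$ on its kernel (Foucart and Rauhut, 2013, Chapters 9 and 10). Property (D2) follows, and it is trivial if $s=0$.

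Property (D3) follows from Hoeffding's inequality and a union bound. For (D4), fix $z$, $B$ and a sign for each column in $B$. The signed sum has $\varrho|B|$ independent terms, and exceeds the stated bound with probability at most $d^{-C^2|B|/2}$. For given sizes there are at most $(2d)^{2|B|}$ choices. Summing over choices and sizes gives failure probability $O(1/d)$. ∎

**Lemma D.2 (Self-normalized anti-concentration).** *Let $z_1,\dots,z_{2N}$ be exchangeable real random variables. Put $S=\sum_{i\le N}z_i$ and $V=(\sum_{i\le N}z_i^2)^{1/2}$. If $x\ge0$ and $\mathbb P(\max\{|S|,V\}\ge x)\ge\delta$, then*
$$\mathbb P\Big(|S|\ge\tfrac15\max\{V,\sqrt\delta\,x\}\Big)\ge\frac\delta{144}.$$

*Proof.* Condition on the multiset of all $2N$ values. Let $T$ be their sum and $U^2$ their sum of squares, and put $W^2=T^2+U^2$.

Select the first half by pairing the values uniformly and choosing one member of each pair by a fair coin. If $d_i$ are the differences within pairs, then $S=T/2+\sum_i\pm d_i/2$. Given the pairing, its second moment is $B=(T^2+\sum_id_i^2)/4$, and its fourth moment is at most $3B^2$. By the Paley–Zygmund inequality, $S^2\ge B/2$ with probability at least $1/12$.

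Always $4B\le2W^2$. Averaging over pairings gives
$$\mathbb E[4B]=T^2+U^2-\frac{T^2-U^2}{2N-1}\ge\frac23W^2,$$
where for $N=1$ we use $T^2\le2U^2$. Hence $4B\ge W^2/3$ with probability at least $1/6$. Given the multiset, we conclude that
$$\mathbb P(|S|\ge W/5)\ge1/72,\qquad\mathbb ES^2\le W^2/2,\qquad V\le W.$$

If $W<\sqrt\delta\,x$, then $V<x$, and $|S|\ge x$ has conditional probability at most $\delta/2$. The hypothesis therefore forces $\mathbb P(W\ge\sqrt\delta\,x)\ge\delta/2$. Multiplying by $1/72$ proves the lemma. ∎
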